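# Nonparametric Pricing Bandits for Many Substitutes with Independent Valuations: Minimax Regret and the Value of Smoothness

Claude

*Autonomous unpublished manuscript*

We study a firm that prices $d$ substitute products for $T\ge d$ consumers and observes only what each consumer buys. Each consumer buys at most one product. Her valuations are independent across products, with unknown densities whose total variations sum to at most a known bound $V$. We give a policy with regret $\tilde O(V^{4/3}d^{1/3}T^{2/3})$, without assuming a parametric form or concave profit. For a class of infinitely smooth densities, with $d$ and the fixed class parameters above absolute constants, we show that the minimax regret is $\tilde\Theta(\min\{d^{1/3}T^{2/3},\,d\sqrt T\})$. In this model, additional smoothness therefore improves worst-case regret by at most logarithmic factors while $T\le d^4$. The obstacle is learning where buyers go when a price rises. Without independence, regret can be linear at every horizon polynomial in $d$, even when each product's demand curve is smooth. The guarantees are statistical, and the policies are not computationally efficient.

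*Key words:* Multi-armed Bandits, Multi-product Pricing, Random Utility, Minimax Regret

## 1. Introduction

We determine how much profit a firm must give up to learn the prices of a product line when it does not know the shape of any demand curve. Our starting point is the single-product bandit of Weaver, Kumar, and Jain (2025), which shares information between prices through two *informational externalities*. One is statistical: demand is smooth. The other comes from economic theory: demand slopes downward. They leave the extension to several related products to future research.

A manager with many products faces two new difficulties. The number of price vectors is exponential in the number of products. Also, the return to a price increase depends on *diversion*, meaning which products the lost buyers choose instead. The manager would like to know whether the two kinds of externality make this problem learnable, and which of them matters.

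We take utility maximization with independent valuations as the theory-based restriction. We also bound the summed total variation of the willingness-to-pay (WTP) densities by $V$. This allows kinked demand and profit functions with many peaks. We make three contributions.

First, we give a policy with regret $\tilde O(V^{4/3}d^{1/3}T^{2/3})$. The exponent of $T$ is the one that is optimal for a single product. The key observation is that substitution is controlled by the products' consumer surplus curves. One storewide experiment estimates all of these at the parametric rate.

Second, we find the value of smoothness. For infinitely smooth densities with controlled derivatives, the minimax regret is
$$\tilde\Theta\big(\min\{d^{1/3}T^{2/3},\ d\sqrt T\}\big).$$
Here $V$ and the smoothness parameter are fixed and sufficiently large, and $T\ge d\ge d_0$ for an absolute constant $d_0$. The two terms cross at $T=d^4$. Before that point, our first policy is optimal up to logarithms although it ignores the extra smoothness. By comparison, $d$ unrelated smooth markets with $T/d$ consumers each cost only $\tilde O(\sqrt{dT})$.

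Third, we show that independence cannot simply be dropped. If only the separate demand curves are restricted, no policy has regret $\mathrm{poly}(d)\,T^{1-c}$ for any $c>0$.

## 2. Literature Review

Two streams of research are closest to ours.

### Demand Learning

For one product, Kleinberg and Leighton (2003) established the $T^{2/3}$ and $\sqrt T$ benchmarks, and Wang et al. (2021) obtained the rates for intermediate smoothness. Misra et al. (2019) and Weaver et al. (2025) bring economic restrictions into the bandit.

With several products, the general nonparametric bounds of Besbes and Zeevi (2012) deteriorate quickly with the dimension. Polynomial dependence on $d$ is known under concavity-type conditions (Miao and Wang 2024) and for logit demand (Zhang et al. 2026). We assume neither.

The closest model is that of Teng and Wang (2025), who study sample and query complexity for a unit-demand buyer with independent valuations. They need no densities, so our results do not subsume theirs. However, finding an $\varepsilon$-optimal price takes order $\varepsilon^{-3}$ queries even for one product, so exploring and then committing yields the exponent $3/4$. Castiglioni et al. (2026) learn a joint distribution function from one-bit feedback and obtain regret $T^{3/4}(\log T)^{O(d)}$ for related fixed-price problems. We know of no earlier matching bounds in both $d$ and $T$ for nonparametric unit-demand pricing.

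Our storewide experiment draws on two econometric ideas. Random prices estimate integrals of demand at the parametric rate (Lewbel 1997). The winning value and the winner's identity identify independent value distributions (Athey and Haile 2002, Cherapanamjeri et al. 2022).

### Multi-armed Bandits

Our policies use combinatorial upper confidence bounds (Chen et al. 2013) and elimination for misspecified linear bandits (Lattimore et al. 2020). The main lower bound combines the product construction for linear bandits (Dani et al. 2008) with uninformative prices (Broder and Rusmevichientong 2012). Hao et al. (2020) found a similar transition from $T^{2/3}$ to $\sqrt T$ in sparse linear bandits, also caused by costly informative actions. Our task is to produce it from smooth independent valuations when every price vector is available. The example with correlation uses a planted parity, as in Feldman et al. (2018).

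## 3. Pricing Problem and Simple Example

### 3.1. Pricing Problem

A firm sells $d$ products at zero cost to $T\ge d$ consumers, with $T$ known. Consumer $t$ is shown prices $p_t\in[0,1]^d$. Her valuation vector $v\in(-\infty,1]^d$ is a fresh draw from a fixed unknown distribution.

She buys the product with the largest surplus $v_j-p_{t,j}$ if that surplus is positive, with ties going to the lowest index. The firm observes only her choice $Y_t\in\{0,1,\dots,d\}$, where $0$ means no purchase. A product priced at $1$ never sells.

### 3.2. Simple Example of Hidden Diversion

The following calculation is for intuition only. Suppose a product has market share of order $1/d$ and two candidate prices. At the higher price, a known share of its buyers leave. They split between a cheap rival and an expensive rival in proportions $1/2\pm\eta$. The unknown sign decides which price is better, and it is worth about $\eta/d$ per consumer.

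The product's own sales at the two prices do not reveal the sign. The firm can watch the rivals' sales, which takes about $d^2/\eta^2$ consumers. Alternatively, it can probe the product's WTP at unprofitable prices, which costs about $1/\eta^2$ in lost sales.

With $d$ such products, a loss of order $\eta T$ is unavoidable when $T\lesssim d^2/\eta^2$ and $\eta T\lesssim d/\eta^2$. The largest such $\eta$ gives the rate in the introduction.

## 4. Model Preliminaries

### 4.1. Demand Classes

The *stand-alone demand curve* of product $j$ is $S_j(x)=\mathbb P(v_j\ge x)$ for $x\ge0$. We assume that $S_j(x)=\int_x^\infty f_j$, where $f_j\ge0$ is right-continuous and vanishes on $[1,\infty)$. Let $V_j$ be the total variation of $f_j$ on $[0,\infty)$. Then $S_j\le\sup f_j\le V_j$.

For $V,B\ge1$, known to the firm, we consider two classes of markets.

- $\mathcal M(V)$ consists of the markets in which $v_1,\dots,v_d$ are independent and $\sum_jV_j\le V$.
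- $\mathcal S(V,B)$ consists of the markets in $\mathcal M(V)$ with $|f_j^{(k)}|\le B^{k+1}(k!)^2$ on $[0,1)$ for all $j$ and all $k\ge0$.

The second condition is Gevrey smoothness of order two. For suitable $B$, it holds for Beta densities with integer parameters and for demand curves of bounded norm under the radial basis function kernel.

Holding $V$ fixed as $d$ grows describes a large assortment in which a consumer values at most $V$ products positively on average. If instead each $V_j$ is bounded by a constant, then $V=O(d)$ and our upper bounds remain polynomial in $d$.

Under independence, the demand for product $j$ is
$$D_j(p)=\int_0^\infty f_j(p_j+u)\,W_j(p,u)\,du,\qquad W_j(p,u)=\prod_{k\ne j}\big(1-S_k(p_k+u)\big).\tag{1}$$

### 4.2. Performance Metrics

Expected profit is $\pi(p)=\sum_jp_jD_j(p)$. The regret of a policy is $\mathbb E\sum_{t\le T}(\max_p\pi(p)-\pi(p_t))$. The minimax regret $\mathcal R_T(\mathcal C)$ is the infimum over policies of the worst regret over a class $\mathcal C$.

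The letters $c$ and $C$ denote positive absolute constants that may change between lines. Tildes hide logarithmic factors.

## 5. Informational Externalities

### 5.1. Across Products: Surplus Curves

The consumer surplus from product $j$, sold alone at price $x$, is $\int_x^\infty S_j$. We compare demand curves through their surplus curves, using the norm
$$\|g\|=\sup_{x\ge0}\Big|\int_x^\infty g\Big|.$$
Hats denote quantities computed in a second market $\hat S$. Write $g_j=S_j-\hat S_j$, $\epsilon_j=\|g_j\|$ and $\epsilon=\sum_j\epsilon_j$.

**Proposition 1.** *Suppose both markets have independent valuations and summed variation at most $V>0$. Then for all $j$ and $p$,*
$$\big|D_j(p)-\hat D_j(p)-\hat W_j(p,0)\,g_j(p_j)\big|\le\zeta_j:=4V\epsilon_j+4V_j\epsilon .$$
*In particular, $\sum_j\zeta_j\le8V\epsilon$.*

Once the surplus curves are known accurately, the remaining uncertainty is one number for each product and each of its own prices. The following experiment learns all the surplus curves together.

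**Algorithm 1: Storewide experiment** (length $n$, class $\mathcal C\subseteq\mathcal M(V)$)

1. Set $q=1/(20V)$. In each round draw $X_t$ uniformly from $[0,1]$. Independently give each product the price $X_t$ with probability $q$, and the price $1$ otherwise.
2. Compute $Z_j(x)=n^{-1}\sum_{t\le n}\mathbf 1\{X_t\ge x,\ Y_t=j\}$.
3. For a market $S$, let $A_j^S(x)$ be the demand (1) for the curves $qS_1,\dots,qS_d$ at the common price $x$. Return $\hat S\in\mathcal C$ that minimizes $\sum_j\sup_x|Z_j(x)-\int_x^1A_j^{\hat S}|$ to within $1/n$.

**Proposition 2.** *If the true market lies in $\mathcal C$, then Algorithm 1 gives $(\mathbb E\epsilon^2)^{1/2}\le200V\sqrt{d/n}$.*

The numbers $g_j(p_j)$ are then learned while earning. In the next two algorithms, play stops whenever the horizon is reached.

**Algorithm 2: Surplus-UCB**

1. Run Algorithm 1 on $\mathcal M(V)$ with $n=\lceil V^{4/3}d^{1/3}T^{2/3}\rceil$. Put $\omega_j(p)=\hat W_j(p,0)$.
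2. Let $N=\lceil(T/d)^{1/3}\rceil$ and $P=\{0,1/N,\dots,1\}^d$. For $p\in P$ with $\omega_j(p)>1/T$, assign the pair $(j,p)$ to the *cell* $z=(j,p_j,\lfloor\log_2(1/\omega_j(p))\rfloor)$. Playing $p$ visits the cells of all its pairs. There are at most $Q=d(N+1)(1+\log_2T)$ cells. Put $L=\log(2QT^2)$.
3. Suppose a cell $z$ of product $j$ has had $n_z\ge1$ visits since step 1, with $s_z$ sales of $j$. Summing over those visits, set
$$\bar g_z=\frac{\sum_t\big(\mathbf 1\{Y_t=j\}-\hat D_j(p_t)\big)}{\sum_t\omega_j(p_t)},\qquad b_z=\frac{8(\sqrt{s_zL}+L)}{n_z}.$$
Use $(\bar g,b)=(0,1)$ for an unvisited cell and $(0,0)$ for a pair without a cell.
4. In each remaining round, play the $p\in P$ that maximizes
$$U(p)=\sum_jp_j\big[\hat D_j(p)+\omega_j(p)\,\bar g_{z(j,p)}+b_{z(j,p)}\big].$$

### 5.2. Across Prices: Smoothness

For smooth densities, accurate surplus curves imply accurate densities. Profit is then nearly linear in the remaining error.

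Let $h_j(p,x)$ be the expected payment in the market $\hat S$ when $v_j$ is fixed at $x$, minus the expected payment when $v_j$ is fixed at $-1$. Note that $|h_j|\le1$.

**Algorithm 3: Linearized elimination**

1. Run Algorithm 1 on $\mathcal S(V,B)$ with $n=\lceil Vd\sqrt T\rceil$.
2. Let $k=1+\lceil\log(BT^2)\rceil$ and $J=\lceil eBk\rceil$. Take a basis $(\varphi_\ell)_{\ell\le kJ}$ of the functions that are polynomials of degree below $k$ on each of $J$ equal subintervals of $[0,1)$.
3. Run the phased elimination algorithm of Lattimore et al. (2020) on the arms $\{0,1/T,\dots,1\}^d$, with payments as rewards. The features of $p$ are $\hat\pi(p)$ and the numbers $\int_0^1h_j(p,x)\varphi_\ell(x)\,dx$.

## 6. Analysis and Results

All proofs are in the Electronic Companion.

### 6.1. Main Results

**Theorem 1.** *For $V\ge1$ and $T\ge d$, Algorithm 2 has regret at most $CV^{4/3}d^{1/3}T^{2/3}\log^3(3T)$ on $\mathcal M(V)$.*

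**Theorem 2.** *For $V,B\ge1$ and $T\ge d$, Algorithm 3 has regret at most $CVd\sqrt T\,(B\log(3T))^C$ on $\mathcal S(V,B)$.*

**Theorem 3.** *There are absolute constants $c,d_0,V_0,B_0$ such that, for all $T\ge d\ge d_0$,*
$$\mathcal R_T\big(\mathcal S(V_0,B_0)\big)\ge c\min\{d^{1/3}T^{2/3},\ d\sqrt T\}.$$
*The bound holds even if the firm knows the market up to one binary parameter per product.*

Choosing the better of the two algorithms gives the minimax rate.

**Corollary 1.** *Fix $V\ge V_0$ and $B\ge B_0$, and let $T\ge d\ge d_0$. Then*
$$\mathcal R_T\big(\mathcal S(V,B)\big)=\tilde\Theta\big(\min\{d^{1/3}T^{2/3},\ d\sqrt T\}\big).$$
*If also $T\le d^4$, then every class with $\mathcal S(V_0,B_0)\subseteq\mathcal C\subseteq\mathcal M(V)$ has $\mathcal R_T(\mathcal C)=\tilde\Theta(d^{1/3}T^{2/3})$.*

The standard single-product argument shows that the exponent of $T$ in Theorem 1 is also optimal for fixed $d$.

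**Proposition 3.** *For all $T\ge d\ge1$, $\mathcal R_T(\mathcal M(6))\ge cT^{2/3}$.*

### 6.2. Mechanism

The proof of Theorem 3 builds a market with three properties. First, a nearly optimal firm must split many almost identical products between a low price and a high price. Second, the best split depends on a hidden feature of each product's WTP, which determines its diversion. Third, at prices near these two levels, the feature has no first-order effect on the product's own sales. The feature is infinitely smooth, so interpolating between prices does not expose it.

### 6.3. Robustness: Correlated Valuations

**Theorem 4.** *For every $a\ge1$ there are $c_a>0$ and $d_a$ with the following property. If $d\ge d_a$ and $d\le T\le d^a$, then every policy has regret at least $c_aT$ in some market with correlated valuations whose stand-alone curves satisfy the variation and derivative bounds of $\mathcal S(V_0,B_0)$.*

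Taking $a$ large and $T=\lfloor d^a\rfloor$ rules out every bound of the form $\mathrm{poly}(d)\,T^{1-c}$.

## 7. Conclusion and Future Research

With many substitutes, the two kinds of externality play different roles. Utility maximization with independent valuations and densities of bounded variation makes the problem learnable. At a fixed variation budget, further smoothness cannot improve the worst-case rate before $T$ reaches $d^4$.

Several questions remain open.

- For $\mathcal M(V)$ and $T>d^4$, our bounds do not match in $d$. The dependence on $V$ is also not optimized.
- Valuations with atoms are not covered.
- Our policies search exponentially many price vectors. Exact unit-demand pricing is NP-hard even for known independent discrete valuations (Chen et al. 2018), so an efficient policy may need an approximate benchmark.

# Electronic Companion Supplement

## EC.1 Surplus Curves

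**Proof of Proposition 1.** Let $\varphi$ have bounded variation on $[0,\infty)$ and vanish eventually. Then $|\varphi(0)|\le\mathrm{TV}(\varphi)$, so integration by parts gives
$$\Big|\int_0^\infty g(x+u)\varphi(u)\,du\Big|\le2\|g\|\,\mathrm{TV}(\varphi)\qquad(x\ge0).\tag{EC.1}$$
Also, if $W$ is monotone with values in $[0,1]$, then $\mathrm{TV}(f_j(p_j+\cdot)W)\le2V_j$.

Write
$$D_j-\hat D_j=\int_0^\infty f_j(p_j+u)(W_j-\hat W_j)\,du+\int_0^\infty(f_j-\hat f_j)(p_j+u)\,\hat W_j\,du.$$
Replacing one factor at a time gives $W_j-\hat W_j=-\sum_{k\ne j}g_k(p_k+u)W_{jk}(u)$, where each $W_{jk}$ is a product of distribution functions. By (EC.1), the first integral is at most $4V_j\epsilon$ in absolute value.

Since $f_j-\hat f_j=-g_j'$, the second integral equals
$$g_j(p_j)\hat W_j(p,0)+\int_0^\infty g_j(p_j+u)\,\partial_u\hat W_j\,du.$$
The derivative $\partial_u\hat W_j$ is a sum over $k\neq j$ of $\hat f_k(p_k+u)$ times a product of distribution functions. Its variation is therefore at most $2V$, and (EC.1) bounds the last integral by $4V\epsilon_j$. ∎

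**Proof of Proposition 2.** Given $X_t=x$, the choice has the same law as in the market $qS$ at the common price $x$. Hence $\mathbb EZ_j(x)=\int_x^1A_j^S$.

Let $\mu_j=\mathbb P(Y_t=j)$, and let $N_j$ count the sales of $j$. Let $K_j$ be the Kolmogorov distance between the empirical and true laws of $X_t$ given $Y_t=j$, with $K_j=0$ if $N_j=0$. Then
$$\sup_x|Z_j(x)-\mathbb EZ_j(x)|\le(N_j/n)K_j+|N_j/n-\mu_j|.$$
The inequality $\mathbb P(K_j>y\mid N_j)\le2e^{-2N_jy^2}$ (Massart 1990) gives $\mathbb E[K_j^2\mid N_j]\le1/N_j$. Each term on the right thus has $L^2$ norm at most $\sqrt{\mu_j/n}$. Since $\sum_j\mu_j\le1$, the sum $\Xi=\sum_j\sup_x|Z_j-\mathbb EZ_j|$ has $L^2$ norm at most $2\sqrt{d/n}$.

Put $a_j=A_j^S-A_j^{\hat S}$. The choice of $\hat S$ gives $\sum_j\|a_j\|\le2\Xi+1/n$.

Now apply Proposition 1 to $qS$ and $q\hat S$, whose summed variations are at most $1/20$. It gives
$$a_j=qg_j-qg_j\varphi_j+e_j,\qquad \varphi_j=1-\prod_{k\ne j}(1-q\hat S_k),\qquad\sum_j\sup|e_j|\le0.4\,q\epsilon.$$
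All of $a_j,g_j,\varphi_j,e_j$ vanish beyond $1$, so $\|e_j\|\le\sup|e_j|$. The function $\varphi_j$ decreases from at most $1/20$ to $0$, so (EC.1) gives $\|qg_j\varphi_j\|\le0.1\,q\epsilon_j$.

Summing over $j$ yields $q\epsilon\le\sum_j\|a_j\|+q\epsilon/2$. Hence $\epsilon\le40V(2\Xi+1/n)$, which proves the claim. ∎

## EC.2 Regret Upper Bounds

We first bound the cost of a price grid. The choice is determined by the positive parts $(v_j-p_j)_+$. Their laws at prices $p_j$ and $p_j'$ differ in total variation by at most
$$\int_0^\infty|f_j(p_j+u)-f_j(p_j'+u)|\,du\le V_j|p_j-p_j'|.$$
Coupling the coordinates gives
$$|\pi(p)-\pi(p')|\le(1+V)\|p-p'\|_\infty.\tag{EC.2}$$
Both theorems are trivial if $n\ge T$, so assume $n<T$.

**Proof of Theorem 1.** Condition on $\hat S$. For a cell $z$ of product $j$, let $m_z$ be the sum of $D_j(p_t)$ over its visits so far, and put $M_z=s_z-m_z$.

For $|\lambda|\le1$ we have $e^\lambda-1-\lambda\le\lambda^2$, so $\exp(\lambda M_z-\lambda^2m_z)$ is a supermartingale. Apply the maximal inequality with $\lambda=\pm1/k$ for $k=2,\dots,T+1$. With probability at least $1-1/T$, the bound $|M_z|\le m_z/k+kL$ holds for all cells, all times and all such $k$.

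Since $m_z\le s_z+|M_z|$, this implies $|M_z|\le2s_z/k+2kL$. Taking $k=\max\{2,\lceil\sqrt{s_z/L}\rceil\}$ gives $|M_z|\le4(\sqrt{s_zL}+L)$. We work on this event.

Within a cell, the price $p_j$ is fixed and the weights $\omega_j$ differ by at most a factor of two. For a visited cell, Proposition 1 therefore gives
$$\omega_j(p)\,|\bar g_z-g_j(p_j)|\le2|M_z|/n_z+2\zeta_j\le b_z+2\zeta_j.$$
For a pair without a cell, $\omega_j(p)|g_j(p_j)|\le(V_j+\hat V_j)/T$. For an unvisited cell, $|D_j-\hat D_j|\le1=b_z$.

Using Proposition 1 once more, with $\zeta=24V\epsilon+2V/T$, we obtain
$$\pi(p)-\zeta\le U(p)\le\pi(p)+\zeta+2\sum_jb_{z(j,p)}\qquad(p\in P).$$
Each round thus loses at most $2\zeta+2\sum_jb_{z(j,p_t)}$ against the best point of $P$.

A cell with final sales count $s_z$ contributes bonuses totalling at most $1+8(1+\log T)(\sqrt{s_zL}+L)$. Each consumer buys at most one product, so $\sum_zs_z\le T$. By Cauchy–Schwarz and (EC.2), the regret is at most
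$$n+1+\frac{(1+V)T}{N}+2T\,\mathbb E\zeta+2Q+16(1+\log T)\big(\sqrt{QTL}+QL\big).$$
Proposition 2 gives $\mathbb E\zeta\le CV^2\sqrt{d/n}$. Also $Q\le Cd^{2/3}T^{1/3}\log(3T)$ and $L\le C\log(3T)$. Substituting $n$ and $N$, and using $d\le T$, completes the proof. ∎

**Proof of Theorem 2.** We use Proposition 5.1 of Lattimore et al. (2020). It concerns $A$ arms with rewards in $[0,1]$ and known features in $\mathbb R^r$, whose means are uniformly within $\zeta$ of a linear function of the features. Without knowing $\zeta$, phased elimination has expected regret at most
$$C\big(\sqrt{rT\log(AT)}+\zeta T\sqrt r\log T\big).\tag{EC.3}$$

*Approximation.* On each of the $J$ subintervals, take the Taylor polynomial of $f_j-\hat f_j$ of degree $k-1$ at the left endpoint. Its error is at most
$$2B^{k+1}k!\,J^{-k}\le2B(Bk/J)^k\le2T^{-2}.$$

*Density error.* The function $G_j(x)=\int_x^1g_j$ satisfies $|G_j|\le\epsilon_j$ and $G_j''=f_j-\hat f_j$. On each subinterval, its Taylor polynomial of degree $k+1$ is therefore bounded by $\epsilon_j+2T^{-2}$.

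Markov's inequality for polynomials states that differentiating a polynomial of degree $\ell$ on an interval of length $1/J$ multiplies its supremum by at most $2J\ell^2$. Applying it twice, with $K=4J^2(k+1)^4$, gives $\sup|f_j-\hat f_j|\le K(\epsilon_j+4T^{-2})$. Hence
$$\tau:=\sum_j\int_0^1|f_j-\hat f_j|\le K(\epsilon+4/T).$$

*Linearization.* Merge all negative valuations into the value $-1$. Profit is the integral of a $[0,1]$-valued payment against the product of the $d$ valuation laws. Move these laws linearly from $\hat S$ to $S$.

The first derivative of profit at $\hat S$ is $\sum_j\int_0^1h_j(p,x)(f_j-\hat f_j)(x)\,dx$. The second derivative is at most $(2\tau)^2$ in absolute value along the whole segment, because the signed differences of the laws have summed absolute mass at most $2\tau$. So $\pi$ is uniformly within $\zeta=2\tau^2+2/T$ of a linear function of the features.

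Proposition 2 gives $\mathbb E\zeta\le CK^2V^2d/n\le CK^2V/\sqrt T$. Apply (EC.3) conditionally on $\hat S$, with $r=1+dkJ$ and $A=(T+1)^d$. Adding $n$ for the experiment and $1+V$ for the grid proves the theorem. ∎

## EC.3 Proof of Theorem 3

### EC.3.1 The Markets

We use prices in $[0,10]$. Dividing all prices and valuations by $10$ returns to the model and changes only constants.

Fix a small absolute constant $\delta\le1/200$, chosen in Lemmas EC.1 and EC.2, and put $\kappa=\delta^2$. Let $\psi$ be the probability density proportional to $\exp(-1/(1-(4x/\delta)^2))$ on $|x|<\delta/4$. Write $\psi_z(x)=\psi(x-z)$.

There are $m=d-2$ *niche* products of weight $w_j=1/m$, and two *anchors* $\mathsf a,\mathsf b$ of weight $1$. For $\theta\in[-1,1]^m$ and $0<\eta\le1/2$, define
$$\begin{aligned}
\lambda_j&=(\log16)\,\psi_1+(\log\tfrac{16}9)\,\psi_2+\kappa(\psi_6+\psi_8)+\eta\theta_j\gamma,\\
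\lambda_{\mathsf a}&=\alpha\psi_{2-10\delta}+\kappa\psi_{6.5},\\
\lambda_{\mathsf b}&=\alpha\psi_2+\kappa\psi_{8.5},
\end{aligned}$$
where $\gamma=\kappa(\psi_6-e^{-2\kappa}\psi_8)$ and $\alpha=\frac12\log\frac98$.

Give each product $k$ an independent Poisson process with intensity $w_k\lambda_k$. Its valuation is its largest point, or $-1$ if it has none. We call points above $5$ *high*. The total intensity of the market is less than $4$. Product $k$ has total intensity at most $4w_k$, of which at most $3\kappa w_k$ is high.

The densities are $f_k(x)=w_k\lambda_k(x)\exp(-w_k\int_x^\infty\lambda_k)$, so $V_k\le Cw_k$. The function $\psi$ is Gevrey of order two, and sums, products, primitives and exponentials preserve such bounds. All these markets therefore lie in $\mathcal S(V_0,B_0)$ for absolute constants $V_0,B_0$.

The consumer buys the product whose point has the largest positive surplus. Define
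$$\Lambda(u)=\sum_kw_k\int_{p_k+u}^\infty\lambda_k,\qquad\rho(u)=\sum_kw_kp_k\lambda_k(p_k+u).$$
The no-purchase probability is $e^{-\Lambda(0)}$, and
$$D_k(p)=w_k\int_0^\infty\lambda_k(p_k+u)e^{-\Lambda(u)}du,\qquad\pi_\theta(p)=\int_0^\infty\rho\,e^{-\Lambda}.\tag{EC.4}$$
Write $\Delta_\theta(p)=\max\pi_\theta-\pi_\theta(p)$.

### EC.3.2 The Shape of Profitable Prices

Given $p$, assign each product a *tier* $r$ with reference value $y_r$.

| Tier $r$ | Products | $y_r$ |
|---|---|---|
| 1 | Niche products priced at most $1+\delta$ | $1$ |
| 2 | Anchor $\mathsf a$ | $2-10\delta$ |
| 3 | Anchor $\mathsf b$ and the other niche products | $2$ |

A product of tier $r$ is *regular* if its price lies in $[y_r-2r\delta,\ y_r+\delta]$, and *stray* otherwise. A price vector is regular if all its products are.

The *repaired* vector $p'$ moves each stray price to the target $y_r-(2r-1)\delta$. Repair preserves tiers and does not depend on $\theta$. Let $s(p)$ be the total weight of the stray products, and let $\phi(p)$ be the fraction of niche products in tier 1.

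**Lemma EC.1.** *For small enough $\delta$, $\pi_\theta(p')\ge\pi_\theta(p)+c\,s(p)$ for all $p$ and $\theta$.*

*Proof.* Call a stray product *far* if repair lowers its price, or raises it by more than $1/2$. We compare payments under $p$ and $p'$ for the same Poisson points.

If a stray product has a high point, the payment falls by at most $10$. If none does but a regular product has one, the outcome is unchanged. Indeed, that point has surplus above $3$, which no point below $5$ can reach.

Now suppose there are no high points and product $i$ is bought under $p$. Product $i$ is not lowered, since a lowered product had only negative surpluses. If $i$ is raised and has tier $r$, its winning point is at least $y_r-\delta/4$. Its new surplus is then at least $(2r-1)\delta-\delta/4>0$. So some product $k$ is bought under $p'$.

If $k=i$, the payment does not fall. If $k\ne i$, then $k$ was lowered or $i$ was raised, and there are three cases.

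- *Product $k$ was lowered.* Then $k$ is far. Also $p_k'\ge2-13\delta$ and $p_i\le2+\delta$, so the loss is at most $14\delta$.
- *Product $i$ was raised, has tier $r$, and $k$ has tier at least $r$.* Then $p_k'\ge y_r-2r\delta>p_i$, so there is no loss.
- *Product $i$ was raised, has tier $r$, and $k$ has a lower tier.* A point of $k$ near its own reference value has new surplus at most $(2r-2)\delta+\delta/4$ and cannot win. So $k$ has tier 1 and a point near $2$. Since $i$ beat this point under $p$, we have $p_i\le1+2\delta$. Thus $i$ is far and the loss is at most $4\delta$.

In the absence of high points, then, the payment falls only if a far product has a point, and it falls by at most $14\delta$.

For a stray product $k$, consider the event that the market has exactly one point, which belongs to $k$ and lies near its reference value. These events are disjoint. Each has probability at least $c_0w_k$, where $c_0=\alpha e^{-4}$. On this event the payment rises by at least $\delta$, and by at least $1/2$ if $k$ is far.

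Per unit of weight, a far product therefore contributes at least $c_0/2-56\delta-30\delta^2$. Any other stray product contributes at least $c_0\delta-30\delta^2$. For small $\delta$, both exceed $c_0\delta/2$. ∎

**Lemma EC.2.** *There is an absolute $\phi_0>0$ such that, for small enough $\delta$ and large enough $m$, $\phi(p)\notin[\phi_0,1-\phi_0]$ implies $\Delta_\theta(p)\ge1/32$.*

*Proof.* By Lemma EC.1, we may assume that $p$ is regular. Write $\phi=\phi(p)$ and consider three independent events.

- $E_1$: a tier 1 product has a point near $2$. This has probability $1-(9/16)^\phi$.
- $E_2$: a product of tier 2 or 3 has a point near its reference value. This has probability $1-\frac89(9/16)^{1-\phi}$.
- $E_3$: a tier 1 product has a point near $1$. This has probability $1-16^{-\phi}$.

Define an ideal payment equal to $1$ on $E_1$, to $2$ on $E_2\setminus E_1$, to $1$ on $E_3\setminus(E_1\cup E_2)$, and to $0$ otherwise. Its mean is
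$$\Phi(\phi)=\tfrac12+(9/16)^\phi-\tfrac12\,16^{-\phi}.$$

High points occur with probability at most $5\delta^2$. Without them, the actual payment exceeds the ideal one by at most $\delta$. If all prices equal their targets, it also falls short by at most $13\delta$.

Finally, $\Phi(0)=1$, $\Phi(1)=33/32$ and $\Phi(1/2)=36/32$. Choose $\phi_0$ so that $\Phi\le34/32$ outside $[\phi_0,1-\phi_0]$. Comparing $p$ with the target prices that put $\lfloor m/2\rfloor$ products in tier 1 proves the lemma. ∎

From now on $\delta$ is fixed, and constants may depend on it.

### EC.3.3 The Perturbation Is Hidden but Valuable

For a niche product $j$, define
$$\beta_j(p,\theta)=\int_0^\infty\gamma(p_j+u)e^{-\Lambda(u)}du.$$
This measures the direct effect of $\theta_j$ on the product's own sales.

**Lemma EC.3.** *Let $p$ be regular. Then $\beta_j(p,0)=0$ for all $j$. Moreover,*
$$\pi_\theta(p)=\pi_0(p)+\frac\eta m\sum_j\theta_j\,R_{\mathrm{tier}(j)}+O(\eta^2),$$
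*where $R_1-R_3\ge c$. The numbers $\pi_0(p)$, $R_1$ and $R_3$ do not change when the niche prices are permuted.*

*Proof.* Compute $\Lambda$ and $\rho$ at $\theta=0$. Let $I_1=[-1.1,-0.9]$ and $I_3=[-2.1,-1.9]$. For a niche product of tier $r$, the function $u\mapsto\psi(p_j+u)$ is supported in $I_r$.

The high points of $\mathsf a$ have surplus in $(4.1,4.9)$, and those of $\mathsf b$ have surplus in $(6.1,6.9)$. Both anchors have high intensity $\kappa$. The niche points near $8$ are distributed as those near $6$, shifted by $2$. Therefore
$$\rho(6+u)=\rho(8+u),\qquad\Lambda(6+u)=\Lambda(8+u)+2\kappa\qquad(u\in I_1\cup I_3).\tag{EC.5}$$
It follows that
$$\beta_j(p,0)=\kappa\int\psi(p_j+u)\big[e^{-\Lambda(6+u)}-e^{-2\kappa}e^{-\Lambda(8+u)}\big]du=0.$$

Along the segment from $0$ to $\theta$, both $\rho$ and $\Lambda$ are affine. Their slopes are $O(\eta)$ in the $L^1$ and supremum norms respectively. By (EC.4), the second derivative of profit along the segment is $O(\eta^2)$.

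Put $M(u)=\int_0^u\rho e^{-\Lambda}$ and $G(u)=e^{-2\kappa}M(8+u)-M(6+u)$. By Fubini's theorem, the coefficient of $\eta\theta_j/m$ in the first derivative at $0$ is
$$p_j\beta_j(p,0)-\int_0^\infty\gamma(p_j+u)M(u)\,du=\kappa\int\psi(p_j+u)G(u)\,du.$$
By (EC.5), $G$ is constant on each $I_r$. Let $R_r$ be $\kappa$ times that constant.

As $u$ runs from $-1.9$ to $-1.1$, only the anchors contribute to the increments of $M$. The value $M(8+u)$ rises by $p_{\mathsf b}e^{-\kappa\phi}(1-e^{-\kappa})$. The value $M(6+u)$ rises by $p_{\mathsf a}e^{-2\kappa-\kappa\phi}(1-e^{-\kappa})$. Hence
$$R_1-R_3=\kappa\,(p_{\mathsf b}-p_{\mathsf a})\,e^{-2\kappa-\kappa\phi}(1-e^{-\kappa})\ge c,$$
because $p_{\mathsf b}-p_{\mathsf a}\ge3\delta$. Permutation invariance holds because the niche products are identical at $\theta=0$. ∎

Now draw $\theta$ uniformly from $\{-1,1\}^m$.

**Lemma EC.4.** *There is $c_1>0$ such that, for small enough $\eta$ and every fixed $p$,*
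$$\mathbb P\big(\Delta_\theta(p)<c_1\eta\big)\le2e^{-\phi_0m/8}.$$

*Proof.* By Lemmas EC.1 and EC.2, we may assume that $p$ is regular, with at least $\phi_0m$ niche products in each of tiers 1 and 3.

By Hoeffding's inequality, outside an event of the stated probability, tier 1 contains at least $\phi_0m/4$ products with $\theta_j=-1$, and tier 3 contains at least $\phi_0m/4$ with $\theta_j=1$. Pair such products and swap their prices. By Lemma EC.3, profit rises by at least $\phi_0\eta(R_1-R_3)/2-C\eta^2\ge c_1\eta$. ∎

Let $D^\theta(p)$ be the law of the choice. Let $\theta^j$ be $\theta$ with coordinate $j$ reversed.

**Lemma EC.5.** *For all $p$ and all $\theta\in\{-1,1\}^m$,*
$$\sum_j\mathrm{KL}\big(D^\theta(p)\,\|\,D^{\theta^j}(p)\big)\le C\eta^2\big(1/m+\eta+\Delta_\theta(p)\big).$$

*Proof.* Reversing $\theta_j$ changes $\Lambda$ by $O(\eta/m)$. It therefore multiplies the probability of each choice other than $j$ by $1+O(\eta/m)$.

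The new probability of choice $j$ is $(1+O(\eta/m))\tilde D_j$, where
$$\tilde D_j=\frac1m\int_0^\infty(\lambda_j-2\eta\theta_j\gamma)(p_j+u)\,e^{-\Lambda(u)}du=D_j-\frac{2\eta\theta_j\beta_j}m.$$
Since $|\gamma|\le2(\lambda_j-2\eta\theta_j\gamma)$, we have $|\beta_j|\le2m\tilde D_j$. Bounding relative entropy by the chi-squared divergence gives
$$\mathrm{KL}\big(D^\theta(p)\,\|\,D^{\theta^j}(p)\big)\le C\eta^2/m^2+C\eta^2|\beta_j|/m.$$

The functions $\Lambda$ for $(p,\theta)$ and for $(p',0)$ differ by at most $C(s(p)+\eta)$. If $j$ is regular, then $p_j=p_j'$, and Lemma EC.3 gives $|\beta_j(p,\theta)|\le C(s(p)+\eta)$. If $j$ is stray, we use $|\beta_j|\le2\kappa$.

Thus $m^{-1}\sum_j|\beta_j|\le C(s(p)+\eta)$. Lemma EC.1 gives $s(p)\le C\Delta_\theta(p)$, which completes the proof. ∎

### EC.3.4 Completing the Proof

Fix a policy and take
$$\eta=\varepsilon\min\{m/\sqrt T,\ (m/T)^{1/3}\}\le\varepsilon,$$
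where $\varepsilon$ is a small absolute constant. Let $\mathcal B$ be the regret averaged over $\theta$. It suffices to show $\mathcal B\ge c\eta T$, so we may assume that $\mathcal B\le\eta T$.

Let $H$ be the history of prices and choices, with law $\mathbb P_\theta$. The coordinates of $\theta$ are independent and relative entropy is convex. The mutual information therefore satisfies
$$I(\theta;H)\le\sum_jI(\theta_j;H\mid\theta_{-j})\le\sum_j\mathbb E\,\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta^j}).$$
By the chain rule and Lemma EC.5, the right side is at most
$$C\eta^2(T/m+\eta T+\mathcal B)\le C\varepsilon^2m.$$

If $\theta$ and $p_t$ were independent, Lemma EC.4 would bound the probability of $\{\Delta_\theta(p_t)<c_1\eta\}$ by $2e^{-\phi_0m/8}$. Data processing applied to this event gives
$$\mathbb P\big(\Delta_\theta(p_t)<c_1\eta\big)\le\frac{I(\theta;H)+\log2}{\phi_0m/8-\log2}\le\frac12$$
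for small $\varepsilon$ and large $m$. Summing over $t$ gives $\mathcal B\ge c_1\eta T/2$. ∎

## EC.4 Proof of Proposition 3

We adapt the argument of Kleinberg and Leighton (2003). Let only product 1 have positive demand. Its base curve is $1/2$ on $[0,\frac14]$, $1/(8x)$ on $[\frac14,\frac12]$, and $(1-x)/2$ on $[\frac12,1]$. The maximum profit is $1/8$, and the density has variation $4$.

Divide $[\frac14,\frac12]$ into $K=\lceil4T^{1/3}\rceil$ equal intervals. Under the base curve, some interval is played at most $T/K$ times in expectation. Add to the curve a tent supported on this interval, with slopes $\pm1/2$. The new curve is nonincreasing and its density has variation at most $6$. Its maximum profit is at least $1/8+1/(64K)$.

Each play in the interval contributes at most $K^{-2}$ to the relative entropy of the base history with respect to the new one. The total is at most $T/K^3\le1/64$. By Pinsker's inequality, the interval is played at most $T/2$ times in expectation in the new market. The regret there is at least $T/(128K)$. ∎

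## EC.5 Proof of Theorem 4

We use the price scale and notation of EC.3. Fix an even integer $k>2a+1$. Below, $o(1)$ refers to $m\to\infty$ with $k$ fixed.

*The markets.* Let $\iota\le1/k$ be a small positive constant. With probability $1-\iota$, a consumer comes from the unperturbed market, whose profit function is $\pi_0$. Otherwise she is generated as follows.

1. Draw niche products $j_1,\dots,j_k$ independently and uniformly.
2. Draw $\xi\in\{-1,1\}^k$ uniformly subject to $\prod_i\xi_i=\prod_i\theta_{j_i}$, where $\theta\in\{-1,1\}^m$.
3. Draw a value $z$ with density $\psi_8$. She values the products $j_i$ with $\xi_i=-1$ at $z$, and all other products at $-1$.

Each niche density gains a multiple of $\psi_8$ with coefficient at most $1/m$. The stand-alone curves thus satisfy the required bounds, after enlarging the absolute constants $V_0,B_0$.

Let $\Pi_\theta$ be the profit function. In the *null* market, $\xi$ is unconstrained. Its profit function $\Pi$ is continuous and symmetric in the niche products.

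*The effect of the constraint.* For a set $J$ of niche products, write $\theta(J)=\sum_{j\in J}\theta_j$. The constraint has likelihood ratio $1+\prod_i\xi_i\theta_{j_i}$. For the second type of consumer, it therefore raises the probability of valuing nothing in $J$ positively by $(\theta(J)/2m)^k$.

This consumer buys the cheapest product that she values at $z$, if she can afford it. With $J_y=\{j\text{ niche}:p_j\le y\}$, it follows that
$$\Pi_\theta(p)-\Pi(p)=\iota\,\mathbb E_z\int_0^z\Big[\Big(\frac{\theta(J_y)}{2m}\Big)^k-\Big(\frac{\theta(J_z)}{2m}\Big)^k\Big]dy.\tag{EC.6}$$

Order the niche products by price and then by index. Let $\Gamma(p)$ be the largest value of $|\theta(J)|/m$ over initial segments $J$. Then $|\Pi_\theta(p)-\Pi(p)|\le10\,\Gamma(p)^k$.

Each niche purchase probability changes by at most the difference between the $k$-th powers for two consecutive segments. The choice laws therefore differ by at most $k\Gamma(p)^{k-1}$ in total variation. For fixed $p$ and uniform $\theta$, the inequalities of Doob and Khintchine give
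$$\mathbb E\,\Gamma(p)^{k-1}\le C_k\,m^{-(k-1)/2}.$$

*What a policy earns.* Couple the history, round by round, with a null history that is independent of $\theta$. The coupling fails with probability at most $kC_kTm^{-(k-1)/2}=o(1)$. Hence $\mathbb E\,\Pi_\theta(p_t)\le\max\Pi+o(1)$, uniformly in $t$ and in the policy.

*What an informed firm earns.* Let $p^\circ$ maximize $\Pi$. Then $\Delta_0(p^\circ)\le20\iota$. For small $\iota$, Lemmas EC.1 and EC.2 show that at least $\phi_0m$ niche prices are at most $1.1$, and at least $\phi_0m/2$ lie in $[1.9,2.1]$.

With probability $1-o(1)$, the first group contains $n_0=\lfloor\phi_0m/8\rfloor$ products with $\theta_j=-1$, and the second contains $n_0$ with $\theta_j=1$. Swap their prices. This leaves $\Pi$ unchanged and raises $\theta(J_y)$ by $2n_0$ for $1.1<y<1.9$. It also leaves $\theta(J_z)$ unchanged.

Since $k$ is even and $\Gamma(p^\circ)\to0$ in probability, (EC.6) gives
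$$\mathbb E\max\Pi_\theta\ge\max\Pi+0.8\,\iota\,(\phi_0/8)^k-o(1).$$
For large $d$, the regret averaged over $\theta$ is therefore at least $c_aT$. ∎
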